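\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Co}{\mathcal{C}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Optimal stopping of oscillating Brownian motion in several dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discounted optimal stopping of a Brownian motion in $\R^d$, $d\geq2$, whose scalar volatility jumps across a $C^2$ interface. The reward is $C^3$ where it is positive. We prove that the stopping boundary never meets the interface transversally, however small the jump. Meeting points at which waiting is strictly costly on both sides are of three kinds: singular, flat or logarithmic. Near a logarithmic point the boundary is $C^1$ but not $C^{1,\mathrm{Dini}}$. It crosses the interface along an explicit profile of order $|x|/\log(1/|x|)$, with the stopping region on the less volatile side. For almost every discount rate, $\Ha^{d-2}$-almost all of these points are logarithmic, and in the plane all of them are. For a planar quadratic reward and a straight interface, oblique to each other, we determine exactly when the solution is one-sided.
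\end{abstract}

\noindent{\bf AMS Subject Classification:} 60G40, 60J60, 35R35\\

\noindent{\bf Keywords:} discontinuous volatility, obstacle problem, free boundary, blow-up.

\section{Introduction}

On the real line, much is known about how an exceptional point of a diffusion affects optimal stopping. At a sticky point smooth fit can fail (Crocce and Mordecki \cite{CM}). A skew point can repel the stopping region and split the continuation region (Alvarez and Salminen \cite{AS}; see Maeda \cite{Mae} for several skew points). A jump of the drift can also split it (Mordecki and Salminen \cite{MS1}). The starting point of this work is the study by Mordecki and Salminen \cite{MS} of the oscillating Brownian motion (OBM) of Keilson and Wellner \cite{KW}, whose volatility is $\sigma_1$ on the negative and $\sigma_2$ on the positive half-line. For the reward $((1+x)^+)^2$ they found that a bounded component of the continuation region, a \emph{bubble}, appears for some discount rates exactly when $\sigma_2^2>2\sigma_1^2$ (Proposition 4 and Theorem 2 in \cite{MS}). The reason is that the threshold is then unable to pass through the origin.

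In several dimensions the exceptional set is a hypersurface, which the stopping boundary in general cannot avoid. The question is then how the two surfaces meet. Regularity results for stopping boundaries, such as \cite{DS,Pes}, assume continuous coefficients. So, essentially, does the theory of the obstacle problem $\Delta u=f\one_{\{u>0\}}$. Its regular free boundary is $C^{1,\alpha}$ for H\"older continuous $f>0$ (Caffarelli \cite{Caf}), is $C^1$ for Dini continuous $f$ (Blank \cite{Bla}), and is Reifenberg vanishing for $f$ of vanishing mean oscillation (Blank and Hao \cite{BH}). A jump belongs to none of these classes. The closest phenomena known to us have other causes: tangential contact with a fixed boundary \cite{SU}, loss of $C^{1,\alpha}$ regularity where $f$ vanishes \cite{Yer}, and logarithmic contact with the edge of the state space in the Heston model \cite{KJO}.

In this paper the volatility is scalar, with values $\sigma_1<\sigma_2$ on the two sides of a $C^2$ interface $\Sigma\subset\R^d$. The reward $g$ is $C^3$ where it is positive, and $r>0$ is the discount rate. One might expect the stopping boundary to be refracted at $\Sigma$. Our first result is that it cannot meet $\Sigma$ at any positive angle (Theorem \ref{T:tangent}).

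Secondly, and this is the main result, we describe the points $z$ where the boundary meets $\Sigma$ and both numbers $k_i=2rg(z)/\sigma_i^2-\Delta g(z)$ are positive (Theorem \ref{T:main}). Put the origin at $z$ and let the $x_d$-axis be the normal pointing to the more volatile side. There are two exceptional behaviours, called singular and flat. In all other cases the stopping region lies on the less volatile side, and its boundary is asymptotically
\[
x_d=-\frac{\pi k_1k_2}{(k_1-k_2)\,k_i}\;\frac{\xi\cdot x'}{\log(1/|x|)}\qquad\text{on side } i=1,2,
\]
for a unit tangent vector $\xi$. Near such a logarithmic point the boundary is $C^1$, and $1/\log$ is the optimal modulus of continuity of its normal (Theorem \ref{T:C1}).

Thirdly, the logarithmic law is the rule. For almost every $r$ it holds at $\Ha^{d-2}$-almost every meeting point with $k_1,k_2>0$, and in the plane at every one (Theorem \ref{T:generic}).

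Finally, we return to the reward of \cite{MS}, placed in the plane at an oblique angle to a straight interface. The critical ratio $2$ then disappears. If the reward increases towards the more volatile side, then for every $r$ and all $\sigma_1<\sigma_2$ some lines in the direction of increase contain a bubble. Otherwise none does (Theorem \ref{T:quad}). An example with a running cost in $\R^3$ shows that near a flat point the boundary need not be $C^1$.

The proofs use the monotonicity formulas of Weiss \cite{Wei} and Monneau \cite{Mon} and an improvement of flatness. The idea of following a second-order harmonic coefficient from scale to scale comes from the work of Andersson, Shahgholian and Weiss \cite{ASW} on the unstable obstacle problem. The main new step is to show that this coefficient obeys a quadratic recursion, whose sign selects the side of the stopping region. The almost-everywhere statement follows the strategy of Monneau \cite{Mon} and of Figalli, Ros-Oton and Serra \cite{FRS}. Matrix-valued volatilities are not treated.

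\section{Oscillating Brownian motion and optimal stopping}

Let $d\geq2$ and $\R^d=D_1\cup\Sigma\cup D_2$, where $D_1,D_2$ are disjoint open sets whose common boundary $\Sigma$ is a $C^2$ hypersurface. Fix $0<\sigma_1<\sigma_2$, and put $\sigma=\sigma_1$ on $D_1$ and $\sigma=\sigma_2$ elsewhere. The OBM is the weak solution of $dX_t=\sigma(X_t)dW_t$. It is a time-changed Brownian motion with generator $L=\frac12\sigma^2\Delta$.

The reward $g\geq0$ is continuous, of polynomial growth, not identically zero, and $C^3$ in $\{g>0\}$. For $r>0$ consider the optimal stopping problem (OSP)
\begin{equation}\label{osp}
V_r(x)=\sup_\tau\E_x\big[\e^{-r\tau}g(X_\tau)\big],
\end{equation}
with zero payoff on $\{\tau=\infty\}$. The stopping region is $\Gamma_r=\{V_r=g\}$, and its complement $\Co_r$ is the continuation region. The first entrance time $\tau_r$ into $\Gamma_r$ is optimal \cite{PS}. Since $V_r>0$, we have $\Gamma_r\subset\{g>0\}$. The following reduction is standard.

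\begin{proposition}\label{P:obstacle}
For all $q<\infty$ we have $V_r\in W^{2,q}_{\rm loc}(\R^d)$, and $\max(LV_r-rV_r,\,g-V_r)=0$ a.e. In $\{g>0\}$ the function $u=V_r-g$ satisfies
\begin{equation}\label{obs}
u\geq0,\qquad \Delta u=f\one_{\{u>0\}},
\end{equation}
where $f=f_i:=2rV_r/\sigma_i^2-\Delta g$ in $D_i$.
\end{proposition}

\begin{proof}
After the time change, \eqref{osp} is a problem for $x+W$ with discount factor $\exp(-r\int_0^t\sigma^{-2}(x+W_s)ds)$. Brownian motion spends no time on $\Sigma$, so $V_r$ is continuous by dominated convergence. On a small ball in $\{g>0\}$, the variational inequality with boundary values $V_r$ has a $W^{2,q}_{\rm loc}$ solution \cite[Ch.~1]{Fri}. On a small ball in $\Co_r$ the same holds for the equation $Lv=rv$. These solutions equal $V_r$ by the It\^o--Krylov formula \cite{Kry} and dynamic programming. Finally, $\Delta u=0$ a.e.\ on $\{u=0\}$.
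\end{proof}

By the It\^o--Krylov formula, every $v\in W^{2,q}_{\rm loc}$ ($q>d$) of polynomial growth with $v\geq g$ and $Lv\leq rv$ dominates $V_r$.

We call $z\in\Sigma\cap\partial\Co_r$ a \emph{meeting point}, and put
\[
k_i=f_i(z)=2rg(z)/\sigma_i^2-\Delta g(z),\qquad\text{so that } k_1>k_2 .
\]
The point is \emph{nondegenerate} if $k_2>0$, that is, if $Lg<rg$ on both sides of $\Sigma$ near $z$. Sections \ref{S:blow} and \ref{S:main} use only that \eqref{obs} holds near $z$, with $f=f_i$ in $D_i$ for Lipschitz functions $f_1,f_2$ such that $f_1(z)>f_2(z)$. They therefore apply to every obstacle problem of this form.

We need three classical facts. For the first two see \cite{Caf}, and for the third \cite{Wid}.
\begin{description}
\item[(G)] If $u\geq0$ and $|\Delta u|\leq M$ in $B_{2R}(y)$, and $u(y)=0$, then $u(x)\leq CM|x-y|^2$ in $B_R(y)$.
\item[(N)] If $u$ solves \eqref{obs} in $B_R(y)$ with $f\geq m>0$, and $y\in\overline{\{u>0\}}$, then $\sup_{B_R(y)}u\geq mR^2/(2d)$.
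\item[(H)] A positive superharmonic function in a bounded $C^{1,\beta}$ domain $D$, $\beta>0$, is at least $c\operatorname{dist}(\cdot,\partial D)$ for some $c>0$.
\end{description}

We write $x=(x',x_d)$ and $S=\partial B_1$. The half-ball $B_R\cap\{x_d>0\}$ is $B_R^+$, and the disc $B_R\cap\{x_d=0\}$ is $B_R'$. Solutions are rescaled by $u_\rho(x)=\rho^{-2}u(\rho x)$, and right-hand sides by $f_\rho(x)=f(\rho x)$. For a harmonic quadratic form $P$, Green's formula gives
\begin{equation}\label{green}
\rho\frac{d}{d\rho}\int_S v_\rho P=\rho^{-d-2}\int_{B_\rho}P\,\Delta v .
\end{equation}

\section{Blow-ups at the interface}\label{S:blow}

At a meeting point $z$ we use coordinates with origin $z$ in which $e_d$ is the normal to $\Sigma$ pointing into $D_2$. Let $F(x_d)=k_2$ for $x_d>0$ and $F(x_d)=k_1$ for $x_d\leq 0$, and put
\[
U_1=\tfrac12k_1(x_d^-)^2,\qquad U_2=\tfrac12k_2(x_d^+)^2,\qquad \Psi=U_1+U_2 .
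\]
Since $\Sigma$ is $C^2$ and the $f_i$ are Lipschitz,
\begin{equation}\label{ferr}
\|f_\rho-F\|_{L^1(B_4)}\leq C\rho,\qquad \|f_\rho-F\|_{L^d(B_4)}\leq C\rho^{1/d}.
\end{equation}
By (G) and elliptic estimates, the functions $u_\rho$ are precompact in $C^1_{\rm loc}$ as $\rho\downarrow0$. Their limits are called \emph{blow-ups}. Each blow-up $u_0$ is nonnegative, belongs to $W^{2,q}_{\rm loc}$, and solves $\Delta u_0=F\one_{\{u_0>0\}}$.

\begin{proposition}\label{P:class}
Every blow-up $u_0$ at a meeting point is homogeneous of degree two. If $\{u_0=0\}$ has positive measure, then $u_0$ depends only on $x_d$. Otherwise $u_0-\Psi$ is a harmonic quadratic form.
\end{proposition}

\begin{proof}
Consider the Weiss energy $\mathcal W(v)=\int_{B_1}(|\nabla v|^2+2Fv)-2\int_Sv^2$. The function $\dot u=\rho\,\partial_\rho u_\rho=x\cdot\nabla u_\rho-2u_\rho$ vanishes on $\{u_\rho=0\}$. Integration by parts and \eqref{ferr} give
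\begin{equation}\label{weiss}
\rho\frac{d}{d\rho}\mathcal W(u_\rho)=2\int_S\dot u^2+2\int_{B_1}(F-f_\rho)\dot u\geq2\int_S\dot u^2-C\rho .
\end{equation}
Hence $\int_0\rho^{-1}\int_S\dot u^2\,d\rho<\infty$, and every blow-up is homogeneous. If $u_0>0$ a.e., then $\Delta(u_0-\Psi)=0$, which proves the last statement.

Suppose that $\{u_0=0\}$ has positive measure, and let $w=\partial_eu_0$ with $e\perp e_d$. Then $w$ is continuous and homogeneous of degree one. It vanishes on $\{u_0=0\}$ and is harmonic in $\{u_0>0\}$. On each component of $S\cap\{w\neq0\}$ it is thus a Dirichlet eigenfunction with eigenvalue $d-1$, the first eigenvalue of a hemisphere. By the Faber--Krahn inequality on the sphere \cite{FH}, each component has at least half the measure of $S$. So there is at most one component, and $w$ does not change sign.

A linear space of functions none of which changes sign has dimension at most one. After a rotation of $x'$, therefore, $u_0$ depends only on $(x_1,x_d)$, and $w=\partial_1u_0\geq0$.

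Assume $w\not\equiv0$. A harmonic function of degree one in a planar sector is linear, so $w=\ell^+$ for some $\ell=ax_1+bx_d$. Here $a>0$, since otherwise $u_0$ would tend to $-\infty$ along some line as $x_1\to-\infty$. Thus
\[
u_0=(\ell^+)^2/(2a)+h(x_d),\qquad h\geq0 .
\]
The equation in $\{\ell>0\}$ gives $h''=F-|\nabla\ell|^2/a$ a.e. If $h$ were positive on a half-line, the equation in $\{\ell<0\}$ would give $h''=F$ there. Hence $h=0$, and $F$ is constant. This contradicts $k_1>k_2$.
\end{proof}

\begin{theorem}\label{T:tangent}
Let $z$ be any meeting point. Suppose that, along some sequence $\rho\downarrow0$, the sets $(\Co_r-z)/\rho$ converge locally in measure to a half-space $\{x\cdot\nu>0\}$. Then $\nu$ is normal to $\Sigma$ at $z$.
\end{theorem}

\begin{proof}
A blow-up along this sequence vanishes on $\{x\cdot\nu<0\}$ and satisfies $\Delta u_0=F$ on $\{x\cdot\nu>0\}$. By Proposition \ref{P:class} it depends only on $x_d$. If $\nu$ were not parallel to $e_d$, it would follow that $u_0=0$, and then that $k_1=k_2=0$.
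\end{proof}

\begin{proposition}\label{P:unique}
At a nondegenerate meeting point, $u_\rho$ converges as $\rho\downarrow0$. The limit is $U_1$, or $U_2$, or
\begin{equation}\label{sing}
Q+\tfrac12(k_1-k_2)(x_d^-)^2,\quad\text{where $Q\geq0$ is a quadratic form with }\Delta Q=k_2 .
\end{equation}
\end{proposition}

\begin{proof}
By (N), no blow-up vanishes identically. By Proposition \ref{P:class}, each one is $U_1$, $U_2$ or of the form \eqref{sing}. Here $Q\geq0$ because $Q$ is even and equals $u_0$ for $x_d>0$. The set of blow-ups is connected, and $U_1$, $U_2$ are isolated in this list. So it remains to treat a blow-up $u_0$ of the form \eqref{sing}.

Let $w=u_\rho-u_0$. As $\Delta u_0=F$, \eqref{weiss} yields
\[
\int_{B_1}|\nabla w|^2-2\int_Sw^2=\mathcal W(u_\rho)-\mathcal W(u_0)\geq-C\rho .
\]
Moreover, $w\Delta w=Fu_0\one_{\{u_\rho=0\}}+w(f_\rho-F)\one_{\{u_\rho>0\}}$. Consequently,
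\[
\rho\frac{d}{d\rho}\int_Sw^2=2\int_{B_1}\big(|\nabla w|^2+w\Delta w\big)-4\int_Sw^2\geq-C\rho .
\]
Hence $\int_Sw^2$ has a limit as $\rho\downarrow0$. The limit is zero, as one sees along the sequence defining $u_0$.
\end{proof}

\section{Optimal stopping of OBM near the interface}\label{S:main}

The main theorem rests on three lemmas. In them, $u$ solves \eqref{obs}, $F$ is an \emph{arbitrary} measurable function of $x_d$, and $0<m\leq f,F\leq M$. Constants depend only on $d,m,M$. Put
\[
\Phi(t)=\int_0^tF(s)\,ds,\qquad U^t(x)=\int_t^\infty(x_d-s)^+F(s)\,ds,\qquad U=U^0 .
\]
The function $\Phi$ is bi-Lipschitz. The function $U^t$ is the one-dimensional solution with threshold $t$, and
\begin{equation}\label{Ut}
|U^t-U+\Phi(t)x_d^+|\leq Ct^2 .
\end{equation}

By (N) alone, an error $\eta$ in the solution moves the boundary by at most $C\sqrt\eta$. The first lemma improves this to $C\eta$.

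\begin{lemma}\label{L:flat}
Suppose that $|u-U^{y_d}|\leq\eta R$ in $B_{4R}(y)$ and $R\|f-F\|_{L^d(B_{4R}(y))}\leq\eta^2$. Then, in $B_R(y)$, we have $u>0$ where $x_d-y_d\geq C\eta$ and $u=0$ where $x_d-y_d\leq-C\eta$.
\end{lemma}

\begin{proof}
By scaling, take $y=0$ and $R=1$. We may assume that $\eta$ is small. Let $\Delta\zeta=-|f-F|$ in $B_4$, with $\zeta=0$ on $\partial B_4$. Then $0\leq\zeta\leq C_1\eta^2$.

The function $u-U+\zeta$ is superharmonic in $B_4^+$. It is nonnegative on the flat part of the boundary and at least $-\eta$ on the rest. Hence $u\geq\frac m2x_d^2-C\eta x_d-C_1\eta^2$ in $B_1^+$, which proves the first claim.

Next, let $x^0\in B_2$ satisfy $u(x^0)>C_1\eta^2$ and $x^0_d=-s<0$. Define $\chi$ by $\chi''=m\one_{(-\infty,s)}$ and $\chi(0)=\chi'(0)=0$. Then $\chi(t)\geq\frac14mst^2$ for $|t|\leq2$. With $\tilde x=x-x^0$, put
\[
\omega(x)=\chi(\tilde x_d)+\frac{ms}{4d}\big(|\tilde x|^2-d\,\tilde x_d^2\big).
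\]
We have $\Delta\omega=m\one_{\{x_d<0\}}$, and $\omega\geq ms|\tilde x|^2/(4d)$ in $B_2(x^0)$. The function $u-U-\omega-\zeta$ is subharmonic in $\{u>0\}$, nonpositive on $\{u=0\}$, and positive at $x^0$. It is therefore positive somewhere on $\partial B_2(x^0)$, which gives $s<d\eta/m$. By (N), each point of $B_1\cap\{u>0\}$ is within distance $C\eta$ of a point where $u>C_1\eta^2$. The second claim follows.
\end{proof}

\begin{lemma}\label{L:lin}
Suppose that $|u-U|\leq\eps$ in $B_4$ and $\|f-F\|_{L^d(B_4)}\leq\eps^3$, with $\eps$ small. Then there is a harmonic function $v$ in $B_3$, odd in $x_d$ and bounded by $\eps$, such that
\begin{equation}\label{lin}
|u-U-v\one_{\{x_d>0\}}|\leq C\eps^2\quad\text{in }B_2 .
\end{equation}
Moreover, in $B_1$ we have $u>0$ where $\Phi(x_d)+\partial_dv(x',0)\geq C\eps^{3/2}$, and $u=0$ where $\Phi(x_d)+\partial_dv(x',0)\leq-C\eps^{3/2}$.
\end{lemma}

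\begin{proof}
There is $h=C\eps$ such that, in $B_{7/2}$,
\begin{equation}\label{strip}
u>0\ \text{ where }x_d\geq h,\qquad u=0\ \text{ where }x_d\leq-h .
\end{equation}
For $|x_d|<1/8$ this is Lemma \ref{L:flat} with $R=1/8$. For the other points it follows from $u\geq U-\eps$ and from (N). By (G), both $u$ and $U$ are $O(\eps^2)$ in $B_{13/4}\cap\{x_d\leq h\}$.

In the half-ball $he_d+B_3^+$, let $\tilde v$ be the bounded harmonic function equal to $u-U$ on the curved part of the boundary and to $0$ on the flat part. There $\Delta(u-U)=f-F$, so $|u-U-\tilde v|\leq C\eps^2$. Let $v$ be the odd extension of $\tilde v(\cdot+he_d)$. Since $|\nabla v|\leq C\eps$ in $B_{5/2}$, \eqref{lin} follows.

Fix $x'$ with $|x'|<1$. Define $t=O(\eps)$ by $\Phi(t)=-\partial_dv(x',0)$, and put $y=(x',t)$ and $R=\sqrt\eps$. In $B_{4R}(y)$, Taylor's formula gives $v(\tilde x)=-\Phi(t)\tilde x_d+O(\eps R^2)$. By \eqref{Ut} and \eqref{lin}, $|u-U^t|\leq C\eps^2$ in this ball. Lemma \ref{L:flat} with $\eta=C\eps^{3/2}$ proves the last statement for $|x_d-t|<R$. For $|x_d-t|\geq R$ it follows from \eqref{strip}.
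\end{proof}

Now let $\gamma=1/(4d)$ and assume that
\begin{equation}\label{stand}
0\in\partial\{u>0\},\qquad \|f_\rho-F_\rho\|_{L^d(B_4)}\leq\rho^{3\gamma}\quad\text{for }\rho\leq\rho_0 .
\end{equation}
With $c_d=\int_Sx_1^2(x_d^+)^2$, define
\begin{gather*}
p(\rho)=\frac1{c_d}\int_Su_\rho(x)\,x'x_d\ \in\R^{d-1},\\
E(\rho)=\sup_{B_4}\big|u_\rho-U_\rho-(p(\rho)\cdot x')x_d^+\big|+\rho^\gamma,\qquad
\eps(\rho)=E(\rho)+8|p(\rho)| .
\end{gather*}
The vector $p$ measures the tilt of the boundary at scale $\rho$, and $E$ measures the remaining error. We write $\Phi_\rho(t)=\int_0^tF_\rho$.

\begin{lemma}\label{L:step}
There are $\theta\in(0,1/4)$ and $\eps_0>0$ with the following properties. Assume \eqref{stand}, $\rho\leq\rho_0$ and $\eps=\eps(\rho)\leq\eps_0$. Write $p=p(\rho)$ and $E^*=E(\rho)+\eps^{3/2}$.
\begin{description}
\item{\rm(a)} In $B_1$ we have $u_\rho>0$ where $\Phi_\rho(x_d)+p\cdot x'\geq CE^*$, and $u_\rho=0$ where $\Phi_\rho(x_d)+p\cdot x'\leq-CE^*$.
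\item{\rm(b)} $E(\theta\rho)\leq\frac14E(\rho)+C\eps^{3/2}$ and $|p(\theta\rho)-p|\leq C\eps^2$.
\item{\rm(c)} If $F=a$ on $(t_0,\infty)$ and $F=b$ on $(-\infty,t_0)$, then
\[
\big|p(\theta\rho)-p+\kappa|p|\,p\big|\leq C\eps\Big(E^*+\frac{|t_0|}\rho\Big),\qquad
\kappa=\frac1\pi\Big(\frac1a-\frac1b\Big)\log\frac1\theta .
\]
\end{description}
\end{lemma}

\begin{proof}
Apply Lemma \ref{L:lin} to $u_\rho$, and expand $v=sx_d+(\bar p\cdot x')x_d+v_3$, where $v_3$ is harmonic and $O(|x|^3)$. Since $0$ is a free boundary point, $|s|\leq C\eps^{3/2}$. By \eqref{lin} and the orthogonality of spherical harmonics,
\begin{equation}\label{pbar}
p(\lambda\rho)=\bar p+O(\lambda^{-2}\eps^2),\qquad0<\lambda\leq1 .
\end{equation}
It follows that $|v_3|\leq CE^*$ in $B_2^+$, and by oddness in $B_2$. Hence $|v_3|\leq CE^*|x|^3$ and $|\nabla v_3|\leq CE^*$ in $B_1$.

The gradient bound and Lemma \ref{L:lin} give (a). The bound on $v_3$, with \eqref{lin} and \eqref{pbar}, gives
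\[
E(\theta\rho)\leq C\theta E^*+C\theta^{-2}\eps^{3/2}+\theta^\gamma E(\rho),
\]
with $C$ independent of $\theta$. Fixing $\theta$ small, we obtain (b).

For (c), let $\theta\leq\lambda\leq1$. The integral of $x'x_dF_\rho$ over $B_\lambda^+$ vanishes by symmetry. So \eqref{green} and \eqref{stand} give
\[
c_d\lambda^{d+3}\frac{d}{d\lambda}p(\lambda\rho)=\int_{B_\lambda}x'x_d\,F_\rho\big(\one_{\{u_\rho>0\}}-\one_{\{x_d>0\}}\big)dx+O(\eps^3).
\]
The integrand is supported in $\{|x_d|\leq C\eps\}$. By (a), replacing $\{u_\rho>0\}$ by $\{\Phi_\rho(x_d)+p\cdot x'>0\}$ costs $O(\eps E^*)$. Replacing the ball by the cylinder $B_\lambda'\times\R$ costs $O(\eps^3)$. Moving the jump of $F_\rho$ to $0$ then costs $O(\eps|t_0|/\rho)$. After these changes we can integrate in $x_d$, and the integral becomes
\[
-\frac12\int_{B'_\lambda}x'\Big(\frac{((p\cdot x')^+)^2}{b}+\frac{((p\cdot x')^-)^2}{a}\Big)dx'
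=\frac{\lambda^{d+2}}2\Big(\frac1a-\frac1b\Big)|p|\,p\int_{B_1'}(x_1^+)^3dx' .
\]
In polar coordinates one finds
\[
c_d=\frac{|B_1|}{2(d+2)},\qquad\int_{B_1'}(x_1^+)^3dx'=\frac{|B_1|}{\pi(d+2)} .
\]
Therefore
\[
\lambda\frac{d}{d\lambda}p(\lambda\rho)=\frac1\pi\Big(\frac1a-\frac1b\Big)|p|\,p+O\big(\eps E^*+\eps|t_0|/\rho\big).
\]
Divide by $\lambda$ and integrate over $[\theta,1]$.
\end{proof}

We can now prove the main result. The coordinates and the function $F$ are again those of Section \ref{S:blow}.

\begin{theorem}\label{T:main}
At a nondegenerate meeting point $z=0$, exactly one of the following holds.
\begin{description}
\item{\rm(a)} The point is \emph{singular}: the blow-up is of the form \eqref{sing}, and $\Gamma_r$ has Lebesgue density zero at $z$.
\item{\rm(b)} The point is \emph{flat}: for some $\beta\in(0,1)$ and one choice of sign, near $z$,
\[
\{\pm x_d>|x|^{1+\beta}\}\subset\Co_r,\qquad\{\pm x_d<-|x|^{1+\beta}\}\subset\Gamma_r .
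\]
\item{\rm(c)} The point is \emph{logarithmic}: the blow-up is $U_2$, and there is a unit vector $\xi\in\R^{d-1}$ such that the function
\[
\Lambda(x)=F(x_d)\,x_d+\frac{\pi k_1k_2}{k_1-k_2}\,\frac{\xi\cdot x'}{\log(1/|x|)}
\]
satisfies, near $z$,
\[
\Big\{\Lambda>\frac{C|x|}{\log^{3/2}(1/|x|)}\Big\}\subset\Co_r,\qquad
\Big\{\Lambda<-\frac{C|x|}{\log^{3/2}(1/|x|)}\Big\}\subset\Gamma_r .
\]
\end{description}
\end{theorem}

\begin{proof}
The three cases clearly exclude each other. If the blow-up is of the form \eqref{sing}, then the directions of points of $\Gamma_r$ near $z$ approach the proper subspace $\{Q=0\}$, and (a) holds.

By Proposition \ref{P:unique}, the blow-up is otherwise $U_2$ or $U_1$. In the second case we reverse the $x_d$-axis. Then $u_\rho\to U$, and Lemma \ref{L:step} applies with $t_0=0$, because \eqref{ferr} implies \eqref{stand}. We have $(a,b)=(k_2,k_1)$ and $\kappa>0$ for the blow-up $U_2$. We have $(a,b)=(k_1,k_2)$ and $\kappa<0$ for $U_1$.

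Let $\rho_n=\theta^n$, and let $p_n,E_n,\eps_n$ be the values at $\rho_n$. Note that $\eps_n\to0$.

Suppose first that $|p_n|\leq E_n$ for all large $n$. Then $\eps_n\leq9E_n$, and Lemma \ref{L:step}(b) gives $E_{n+1}\leq\frac12E_n$ for large $n$. Thus $\eps_n\leq C2^{-n}$. By Lemma \ref{L:step}(a), the point is flat.

Otherwise $E_n<|p_n|$ for arbitrarily large $n$. For such $n$ we have $\eps_n\leq9|p_n|$, and Lemma \ref{L:step}(b) gives
\[
|p_{n+1}|\geq\tfrac9{10}|p_n|,\qquad E_{n+1}\leq\tfrac14E_n+C|p_n|^{3/2}<|p_{n+1}| .
\]
So $E_n<|p_n|$ for all large $n$. The ratios $q_n=E_n/|p_n|^{3/2}$ satisfy $q_{n+1}\leq\frac12q_n+C$, and hence are bounded. Lemma \ref{L:step}(c) now reads
\[
p_{n+1}=(1-\kappa|p_n|)\,p_n+O(|p_n|^{5/2}).
\]
This implies
\[
\frac1{|p_{n+1}|}-\frac1{|p_n|}=\kappa+O(|p_n|^{1/2}),\qquad
\frac{p_{n+1}}{|p_{n+1}|}-\frac{p_n}{|p_n|}=O(|p_n|^{3/2}).
\]
Since $p_n\to0$, the case $\kappa<0$ is impossible, so the blow-up is $U_2$. The first relation gives $|p_n|\sim1/(\kappa n)$, and then $1/|p_n|=\kappa n+O(\sqrt n)$. By the second, $p_n/|p_n|=\xi+O(n^{-1/2})$ for a unit vector $\xi$. Hence
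\[
p_n=\frac{\pi k_1k_2}{k_1-k_2}\,\frac{\xi}{\log(1/\rho_n)}+O(n^{-3/2}),\qquad E_n+\eps_n^{3/2}=O(n^{-3/2}).
\]
Lemma \ref{L:step}(a), applied for $\rho_{n+1}\leq|x|<\rho_n$, yields (c).
\end{proof}

When the stopping region lies on the less volatile side, the same recursion controls a whole neighbourhood of $z$.

\begin{theorem}\label{T:C1}
Let $z$ be a nondegenerate meeting point with blow-up $U_2$. Near $z$, the boundary $\partial\Co_r$ is a $C^1$ hypersurface separating $\Co_r$ from the interior of $\Gamma_r$. Its unit normal $\nu$ satisfies
\[
|\nu(y)-\nu(\tilde y)|\leq\frac{C}{\log(1/|y-\tilde y|)} .
\]
If $z$ is logarithmic, this modulus is optimal up to the constant, and the boundary is not $C^{1,\mathrm{Dini}}$ near $z$.
\end{theorem}

\begin{proof}
Let $y\in\partial\Co_r$ be close to $z$, at distance $\delta\geq0$ from $\Sigma$. Move the origin to $y$, and let $e_d$ be the normal, pointing into $D_2$, at the nearest point of $\Sigma$. The tangent plane there is $\{x_d=t_0\}$, with $|t_0|=\delta$. Let $F=f_2(y)$ above this plane and $F=f_1(y)$ below it. Then \eqref{stand} holds with $\rho_0$ independent of $y$. Also $\kappa\geq2/A$ for a constant $A>0$ independent of $y$.

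Fix a large integer $N$. Choose $\rho_*\leq\rho_0$ so that $\eps(\rho_*)<N^{-2}$ at $z$. By continuity, the same holds at all $y$ close enough to $z$. Put $\rho_n=\theta^{n-N}\rho_*$ for $n\geq N$. Let $n_1$ be the first index with $\delta>n^{-5/4}\rho_n$, and $n_2$ the first with $\delta\geq4\rho_n$. Both are infinite if $\delta=0$. Otherwise $0\leq n_2-n_1\leq C\log n_1$.

\emph{Scales up to $n_1$.} We claim that $|p_n|\leq A/n$ and $E_n\leq n^{-5/4}$ for $N\leq n\leq n_1$. If this holds for some $n<n_1$, Lemma \ref{L:step}(b) and (c) give
\begin{align*}
E_{n+1}&\leq\tfrac14n^{-5/4}+Cn^{-3/2}\leq(n+1)^{-5/4},\\
|p_{n+1}|&\leq|p_n|-\kappa|p_n|^2+Cn^{-9/4}\leq\frac An-\frac{2A}{n^2}+Cn^{-9/4}\leq\frac A{n+1}.
\end{align*}
Here $C$ depends on $A$ but not on $N$, and $N$ is large. The claim follows.

\emph{Scales from $n_1$ to $n_2$.} By Lemma \ref{L:step}(b) and induction, $E_n\leq n^{-5/4}$ still holds, and $|p_n|\leq A/n_1+Cn_1^{-2}\log n_1\leq2A/n$.

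\emph{Scales beyond $n_2$.} The ball $B_{4\rho_n}$ now misses $\Sigma$. We may take $F$ to be the constant $k=f(y)$, and then \eqref{stand} holds for $\rho\leq\rho_{n_2}$ in all rotated coordinates. Rotate $e_d$ to the direction of $(p,k)$, by an angle $O(|p|)$. The new function $U$ equals $U+(p\cdot x')x_d^++O(|p|^2)$ in the old coordinates. The remainder $u_\rho-U-(p\cdot x')x_d^+$ is orthogonal on $S$ to $x'x_d$. So after the rotation $p=O(\eps^2)$, and the new value of $\eps$ is at most $E+C\eps^2$.

We perform this rotation after each application of Lemma \ref{L:step}(b). This gives
\[
\eps_{n+1}\leq\tfrac14\eps_n+C\eps_n^{3/2}\leq\tfrac12\eps_n,
\]
and the axis moves by $O(\eps_n)$ at step $n$.

Altogether, $\eps_n\leq C/n$ for all $n\geq N$. The axis used at step $n$ is within $C/n$ of a limit $\nu(y)$. By Lemma \ref{L:step}(a), in the original coordinates and for $|x-y|<\rho_*$,
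\begin{equation}\label{cones}
x\in\Co_r\ \text{ if }\ (x-y)\cdot\nu(y)>\vartheta,\qquad x\in\Gamma_r\ \text{ if }\ (x-y)\cdot\nu(y)<-\vartheta,
\end{equation}
where $\vartheta=C|x-y|/\log(1/|x-y|)$ and $C$ does not depend on $y$.

Comparing \eqref{cones} at two points $y,\tilde y$, in the ball of radius $|y-\tilde y|$ around $y$, gives the stated modulus for $\nu$. Then \eqref{cones} shows that each line parallel to $\nu(z)$ near $z$ meets the boundary exactly once near $z$, and that the resulting graph is differentiable with normal $\nu$.

At a logarithmic point the height of this graph over $t\xi$ is of exact order $t/\log(1/t)$. So every modulus of continuity of $\nu$ is at least $c/\log(1/t)$.
\end{proof}

\section{Dependence on the discount rate}

To show that flat and singular points are exceptional, we need a rate of convergence at those singular points where $\Gamma_r$ is squeezed onto the interface. For constant $f$, such rates are due to Weiss \cite{Wei} in the plane and to Figalli and Serra \cite{FS} in general.

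\begin{lemma}\label{L:top}
If the blow-up at a nondegenerate meeting point is $\Psi$, then $\Gamma_r\subset\{|x_d|\leq|x|^{1+\beta}\}$ near that point, for some $\beta\in(0,1)$.
\end{lemma}

\begin{proof}
Let $w=u-\Psi=o(|x|^2)$ and $P(y)=|y|^2-d\,y_d^2$. After rescaling we may assume that $P(y)\geq\frac12|y|^2$ on $\Gamma:=\Gamma_r\cap B_1$. In $B_1$,
\[
-\Delta w=\mu:=F\one_\Gamma-(f-F)\one_{\Co_r}.
\]
Apply \eqref{green} to $w$ and integrate with respect to $d\rho/\rho$. The left side stays bounded, so \eqref{ferr} gives $\int_\Gamma|y|^{-d}dy<\infty$. Hence
\[
J(\rho):=\int_\Gamma|y|^{-d}\min(1,\rho/|y|)\,dy\to0\qquad(\rho\downarrow0).
\]
By \eqref{ferr}, the same integral with $|f-F|\one_{B_1}$ in place of $\one_\Gamma$ is $O(\rho^{1/2})$.

Let $G$ be the fundamental solution of $-\Delta$. Let $K(x,y)$ be $G(x-y)$ minus its Taylor polynomial of degree two in $x$ at $0$. The mean of $|K(\cdot,y)|$ over $B_\rho$, or over $B'_\rho$, is at most $C\rho^2|y|^{-d}\min(1,\rho/|y|)$. The function $w-\int_{B_1}K(\cdot,y)\mu(y)dy$ is harmonic, and its absolute value has mean $o(\rho^2)$ over $B_\rho$. Therefore
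\begin{equation}\label{rep}
w(x)=\int_{B_1}K(x,y)\mu(y)\,dy+O(|x|^3),\qquad\|w_\rho\|_{L^1(B_1)}\leq CJ(\rho)+C\rho^{1/2}.
\end{equation}

The mean of $K(\cdot,y)$ over $B_\rho'$ is $\rho^{2-d}\bar K(y/\rho)$, where $\bar K$ is the mean over $B_1'$. The quadratic Taylor term averages to a positive multiple of $-\partial_{dd}G(y)$, hence of $P(y)|y|^{-d-2}$. So
\[
\bar K(y)=-cP(y)|y|^{-d-2}+O(|y|^{1-d})\qquad(y\to0),
\]
with $c>0$. Thus there is $\eta>0$ such that the mean of $K(\cdot,y)$ over $B'_\rho$ is at most $-c'\rho^2|y|^{-d}$ for $y\in\Gamma\cap B_{\eta\rho}$.

On $B_\rho'$ we have $w=u\geq0$. Averaging the first formula in \eqref{rep} over $B'_\rho$, and writing $s=\eta\rho$, we obtain
\[
\int_{\Gamma\cap B_s}|y|^{-d}dy\leq Cs\int_{\Gamma\setminus B_s}|y|^{-d-1}dy+Cs^{1/2}.
\]
That is, $J(s)\leq C_2\,sJ'(s)+Cs^{1/2}$. With $\beta_0=\min(1/C_2,1/4)$, it follows that $(s^{-\beta_0}J)'\geq-Cs^{-3/4}$. Hence $J(s)\leq Cs^{\beta_0}$.

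The functions $w_\rho$ are uniformly Lipschitz, so \eqref{rep} gives $|w(x)|\leq C|x|^{2+\beta_0/(d+1)}$. On $\Gamma$ we have $|w|=\Psi\geq\frac12k_2x_d^2$, and the lemma follows.
\end{proof}

\begin{theorem}\label{T:generic}
For Lebesgue almost every $r>0$, the nondegenerate meeting points of OSP \eqref{osp} that are not logarithmic form a set of $\Ha^{d-2}$-measure zero. In particular, if $d=2$, then for almost every $r$ all nondegenerate meeting points are logarithmic.
\end{theorem}

If a connected open piece of $\Sigma$ meets both $\Co_r$ and the interior of $\Gamma_r$, then the meeting points disconnect it and have positive $\Ha^{d-2}$-measure. So $\Ha^{d-2}$ is the natural measure here.

\begin{proof}
Let $Z$ be the set of pairs $(z,r)$ such that $z$ is a nondegenerate, non-logarithmic meeting point for the rate $r$. Call a pair of \emph{type I} if $z$ is flat or has blow-up $\Psi$, and of \emph{type II} otherwise. For type II the blow-up is of the form \eqref{sing}, and $\{Q=0\}\cap\{x_d=0\}$ has dimension at most $d-2$. Indeed, if $Q\geq0$ vanishes on $\{x_d=0\}$, then the blow-up is $\Psi$.

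\emph{Step 1: lowering the rate.} Fix $(z,r)\in Z$. Let $D\subset\Co_r$ be a small domain with $z\in\partial D$ and exit time $\tau_D$. The function
\begin{equation}\label{phi}
\phi_D(x)=1-\E_x\e^{-r\tau_D}
\end{equation}
is positive and superharmonic in $D$. Since $LV_r=rV_r$ in $D$, for $r'\leq r$ and $x\in D$ we have
\begin{align*}
V_{r'}(x)&\geq\E_x\big[\e^{-r'\tau_D}V_r(X_{\tau_D})\big]
=V_r(x)+(r-r')\,\E_x\int_0^{\tau_D}\e^{-r't}V_r(X_t)\,dt\\
&\geq g(x)+c(r-r')\phi_D(x).
\end{align*}
Let $r/2\leq r'\leq r$, and let $z'\in\Sigma\cap\Gamma_{r'}$ satisfy $|z'-z|\leq\rho$, with $\rho$ small. The constant in (G) is uniform for these $r'$, so
\begin{equation}\label{clean}
(r-r')\,\phi_D(x)\leq C|x-z'|^2,\qquad x\in D .
\end{equation}

For type I, Theorem \ref{T:main}(b) and Lemma \ref{L:top} allow us to take a $C^{1,\beta}$ domain $D$ that coincides with $\{\pm x_d>4|x'|^{1+\beta}\}$ near $z$. At $x=z'\pm8\rho^{1+\beta}e_d$, (H) gives $\phi_D(x)\geq c\rho^{1+\beta}$. Thus $r-r'\leq C\rho^{1+\beta}$.

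For type II, the blow-up is positive off a hyperplane. So $D$ can be a truncated circular cone with vertex $z$ and any aperture less than that of a half-space. We take it wider than the cone that carries a positive harmonic function of degree $3/2$ vanishing on its boundary. By comparison, $\phi_D(x)\geq c\rho^{3/2}$ at the point $x$ of the axis at distance $\rho$ from $z$. Thus $r-r'\leq C\rho^{1/2}$.

Furthermore, $z'\in\Gamma_{r'}\subset\Gamma_r$. For type II, if $z'\neq z$, the direction of $z'-z$ is therefore close to $\{Q=0\}\cap\{x_d=0\}$. Hence $|z'-z|\leq C|\Pi(z'-z)|$ for some linear map $\Pi\colon\R^d\to\R^{d-2}$ with rational entries. (For $d=2$ this says that $z'=z$.)

\emph{Step 2: covering.} Split $Z$ into countably many pieces. In each piece we fix the type, the map $\Pi$, and rational bounds for the constants, the exponent and the admissible radius in Step 1. We also require that the points $z$ are within that radius of each other, and that the rates differ by a factor of at most two. Step 1 then applies to any two pairs of a piece, taking as $(z,r)$ the one with the larger rate. It gives
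\[
|r-r'|\leq C|z-z'|^\lambda ,
\]
and the points $z$ of the piece can be covered by $C\delta^{-k}$ sets of diameter at most $\delta$. Here $(k,\lambda)=(d-1,1+\beta)$ for type I and $(k,\lambda)=(d-2,1/2)$ for type II.

The rates belonging to one covering set lie in an interval of length $C\delta^\lambda$. Let $n_\delta(r)$ be the number of these intervals that contain $r$. Then
\[
\int\delta^{d-2}n_\delta(r)\,dr\leq C\delta^{d-2-k+\lambda}\to0\qquad(\delta\downarrow0).
\]
By Fatou's lemma, along a sequence $\delta\downarrow0$ we have $\liminf\delta^{d-2}n_\delta(r)=0$ for almost every $r$. For such $r$, the section of the piece at $r$ is $\Ha^{d-2}$-null.
\end{proof}

\section{OSP with quadratic reward}

We now take $d=2$, $D_1=\{x_2<0\}$, $D_2=\{x_2>0\}$, and
\begin{equation}\label{quad}
g=(\ell^+)^2,\qquad\ell(x)=1+\mathbf a\cdot x,\qquad\mathbf a=(\cos\alpha,\sin\alpha),\quad|\alpha|<\pi/2 .
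\end{equation}
The limiting angle $\alpha=\pi/2$ is the problem solved in \cite{MS}. We call the solution \emph{one-sided} if every line parallel to $\mathbf a$ meets $\Co_r$ in a half-line.

\begin{theorem}\label{T:quad}
Consider OSP \eqref{osp} with the reward \eqref{quad}, any $r>0$ and any $\sigma_1<\sigma_2$. The set $\Gamma_r\cap\Sigma$ is a half-line. Let $z$ be its endpoint.
\begin{description}
\item{\rm(a)} If $\alpha\leq0$, the solution is one-sided.
\item{\rm(b)} If $\alpha>0$, it is not. There are lines parallel to $\mathbf a$, arbitrarily close to $z$, whose intersection with $\Co_r$ has a bounded component.
\item{\rm(c)} If $z$ is nondegenerate, then it is logarithmic. This is the case for all $r$ and $\alpha$ when $\sigma_2^2<2\sigma_1^2$.
\end{description}
\end{theorem}

\begin{proof}
Write $V=V_r$. We have $\Delta V\geq0$ a.e., since $\Delta V=2rV/\sigma^2$ in $\Co_r$ and $\Delta V=2$ a.e.\ in $\Gamma_r$.

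For constant volatility $\sigma_i$, the value function $V^{(i)}$ is a convex $C^{1,1}$ function of $\ell$, with stopping region $\{\ell\geq\sigma_i\sqrt{2/r}\}$. We have $LV^{(2)}\leq rV^{(2)}$ and $\frac12\sigma_1^2\Delta V\leq rV$. Hence $V^{(1)}\leq V\leq V^{(2)}$, and
\begin{equation}\label{bounds}
\{\ell\geq\sigma_2\sqrt{2/r}\}\subset\Gamma_r\subset\{\ell\geq\sigma_1\sqrt{2/r}\}.
\end{equation}

Let $\mathbf b=(\sin\alpha,-\cos\alpha)$ and $t>0$. Translation by $t\mathbf b$ leaves $g$ unchanged, and $\sigma(x)\leq\sigma(x-t\mathbf b)$. As $\Delta V\geq0$, the function $\tilde V=V(\cdot-t\mathbf b)$ satisfies $L\tilde V\leq r\tilde V$. So $\tilde V\geq V$, and $\Gamma_r+t\mathbf b\subset\Gamma_r$.

Next, the process is invariant under horizontal translations. Applying Minkowski's inequality to $\e^{-r\tau_r/2}\ell(X_{\tau_r})^+$, we get for $s>0$
\[
\sqrt{V(x)}\leq\sqrt{V(x-se_1)}+s\cos\alpha\,\sqrt{\E_x\e^{-r\tau_r}} .
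\]
Therefore
\begin{equation}\label{mink}
\partial_1\sqrt{V(x)}\leq\cos\alpha\,\sqrt{\E_x\e^{-r\tau_r}}\leq\partial_1\ell .
\end{equation}
The function $\sqrt V-\ell\geq0$ vanishes exactly on $\Gamma_r$, so $\Gamma_r+se_1\subset\Gamma_r$. Together with \eqref{bounds}, this shows that $\Gamma_r\cap\Sigma$ is a half-line.

If $\alpha\leq0$, then $\mathbf a=e_1/\cos\alpha-\mathbf b\tan\alpha$ is a nonnegative combination of $e_1$ and $\mathbf b$. This and \eqref{bounds} prove (a).

Every blow-up at $z$ vanishes on the sector spanned by $e_1$ and $\mathbf b$. By Proposition \ref{P:class} it vanishes on the whole lower half-plane. By \eqref{bounds}, $k_1=2r\ell(z)^2/\sigma_1^2-2\geq2$. So (N), applied in $D_1$, shows that if $y_2<0$, then $z+\rho y\in\Gamma_r$ for small $\rho$.

Now take $y$ with $y_2>0$ and $\mathbf a\cdot y<0$. We claim that $z+\rho y\in\Co_r$ for small $\rho$. If $k_2>0$, this holds because the blow-up is then $U_2$. If $k_2\leq0$, then $Lg-rg=\sigma_2^2-r\ell^2>0$ near $z+\rho y$, so that stopping there is not optimal.

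When $\alpha>0$, the line $y+\R\mathbf a$ reaches the lower half-plane in the direction $-\mathbf a$. On the line through $z+\rho y\in\Co_r$ parallel to $\mathbf a$ there is thus a point of $\Gamma_r$ before $z+\rho y$. By \eqref{bounds} there is another one after it. This proves (b).

For (c), note that \eqref{bounds} gives $k_2\geq4\sigma_1^2/\sigma_2^2-2$, which is positive if $\sigma_2^2<2\sigma_1^2$. Let $k_2>0$. The blow-up is $U_2$, so by Theorem \ref{T:main} we need only exclude that $z$ is flat.

If it were, $\Co_r$ would contain a $C^{1,\beta}$ domain $D$ tangent to $\Sigma$ at $z$ from above. At $x=z+te_2$, (H) and \eqref{phi} would give $\E_x\e^{-r\tau_r}\leq1-\phi_D(x)\leq1-ct$. By (G), $\sqrt{V(x)}=\ell(x)+O(t^2)$. Then \eqref{mink} would yield
\[
\partial_1u(x)\leq2\cos\alpha\,\big(\sqrt{V(x)}\sqrt{1-ct}-\ell(x)\big)\leq-c't
\]
for small $t$. But $u_\rho\to U_2$ in $C^1_{\rm loc}$, so $\partial_1u(x)=o(t)$.
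\end{proof}

We close by showing that Theorem \ref{T:C1} fails for the other half-space blow-up $U_1$.

\begin{example}
Let $d=3$, $D_1=\{x_3<0\}$, $D_2=\{x_3>0\}$ and $k_i=2/\sigma_i^2$. Run $X$ in the slab $|x_3|<1$ at unit cost per unit time, without discounting. Stopping inside the slab or on its top face pays nothing. Reaching the bottom face pays
\[
k_1/2+s+\eta(\cos x_1-\cos x_2),\qquad|s|\leq3\eta,
\]
where $\eta>0$ is small. The value $u^s$ solves \eqref{obs} with $f=k_i$ in $D_i$. It is even and $2\pi$-periodic in $x_1$ and in $x_2$, and $|u^s-U_1|\leq5\eta$.

Comparison with one-dimensional solutions gives $u^{-3\eta}(0)=0<u^{3\eta}(0)$. Let $u=u^s$ for the largest $s$ with $u^s(0)=0$. By (N), the origin is a meeting point. Reverse the $x_3$-axis to apply Lemma \ref{L:step}. By evenness $p(\rho)=0$ for all $\rho$. For small $\eta$ we have $\eps(\rho)$ small at some fixed scale, so Lemma \ref{L:step}(b) gives geometric decay of $E$. Hence the origin is flat, with blow-up $U_1$.

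\emph{Nevertheless, the boundary is not a $C^1$ hypersurface in any neighbourhood of the origin.} To see this, note that $\partial_1u$ and $\partial_2u$ are harmonic in $\{u>0\}$ and vanish on the free boundary. The set $\{u>0\}$ is connected, since each component must reach the bottom face. By the maximum principle and analyticity, in $\{u>0\}$ we have $\partial_1u<0$ for $0<x_1<\pi$ and $\partial_2u>0$ for $0<x_2<\pi$.

Suppose that the boundary were $C^1$ near $0$. By Theorem \ref{T:main}, every nearby meeting point $y$ would be flat, with blow-up $U_1$. If $y_j\neq0$ for $j=1$ or $j=2$, then (H) gives $|\partial_ju(y-te_3)|\geq ct$. This contradicts the $C^1$ convergence to $U_1$. So the origin would be an isolated meeting point. A punctured disc of $\Sigma$ around it would then lie either in $\{u>0\}$ or in the interior of $\{u=0\}$.

Both are impossible. Indeed, $u(x_1,0,0)\leq u(0)=0$ for small $x_1$, while $u(0,x_2,-t)\geq u(0,0,-t)>0$ for small $x_2$ and all small $t>0$.
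\end{example}

\end{document}
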